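# How much does the tail dependograph know about the extremal coefficient?

Claude

*Autonomous unpublished manuscript*

**Abstract** The extremal coefficients of bounded order leave the full extremal coefficient θ of a d-variate model undetermined by a factor of order d. We show that the tail dependograph does far better once its vertices are weighted by the superset coefficients of order one. Under the uniform reference law, the sum of the square roots of its weights determines θ within a factor of order $(\log d)^{3/2}$. This cannot be improved. For every fixed r, we construct two models whose superset and extremal coefficients coincide up to order r, and whose values of θ differ by a factor of that order. More generally, we find the exact order of the factor for every fixed r and every independent, identically distributed reference law that is continuous, has support $[0,1]$ and has a power tail of index β at 1. The factor is a power of $\log d$ when $2/\beta\in\{1,\dots,r\}$, and a power of d otherwise.

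**Keywords** Extremal coefficient · Hoeffding–Sobol decomposition · Stable tail dependence function · Tail dependograph · Approximate inclusion–exclusion

**Mathematics Subject Classification** 62G32 · 60G70 · 62H20 · 62J10

## 1 Introduction

This paper compares two ways of summarizing the dependence between extremes: extremal coefficients, and variance-based indices from global sensitivity analysis. We ask how much the low-order members of each family reveal about a random vector as a whole.

The basic global quantity is the extremal coefficient $\theta\in[1,d]$ of the full vector $\mathbf X=(X_1,\dots,X_d)$. The probability that at least one component exceeds its quantile of order $1-1/z$ is equivalent to $\theta/z$ as $z\to\infty$. Schlather and Tawn (2002) bounded higher-order extremal coefficients in terms of lower-order ones. Yuen et al. (2020) bounded the extreme Value-at-Risk of a portfolio under similar constraints, and showed that knowing θ alone can narrow its range considerably.

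In large dimension, bounds on θ from low-order extremal coefficients can be nearly vacuous. These coefficients are measures of unions of sets, so the problem is one of approximate inclusion–exclusion. Linial and Nisan (1990) showed that intersections of bounded order determine the measure of a union of d sets only within a factor of order d.

Mercadier and Roustant (2019) proposed another family of indices. They evaluate the stable tail dependence function at a random point and compute the superset importance of each pair of coordinates. These numbers weight the edges of their *tail dependograph*. They stress that each weight involves all the subsets containing the pair, although the number of weights is only quadratic. They also note that the probabilistic meaning of extremal coefficients is lost, and they leave aside the choice of the law of the random point. The closest later work is that of Mercadier and Ressel (2021), who expressed these indices through the spectral measure and obtained a sharp upper bound for a single index. We are not aware of an earlier result measuring how well the indices determine θ.

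We solve this problem up to multiplicative constants. Give each vertex of the dependograph its own superset coefficient as a weight. Under the uniform law, the graph then determines θ within a factor of order $(\log d)^{3/2}$, through an explicit formula. A matching construction shows that no other formula does better, even if it uses all superset and extremal coefficients up to any fixed order. Both kinds of weights are needed: the edges alone leave a factor of order d, and the vertices alone a factor of order $d^{1/3}$.

The answer is very sensitive to the reference law. Suppose that it gives mass $\sim\kappa y^\beta$ to $(1-y,1]$. For the graph with weighted vertices, the factor is polynomial in d except at two values of β. These are $\beta=1$, which includes the uniform law, and $\beta=2$, which includes the symmetric triangular law. The second value gives the smallest order, $(\log d)^{1/2}$.

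Section 2 fixes the notation and the assumption on the reference law. The main results are stated in Section 3, and Section 4 describes the models that prove their optimality. After some concluding remarks, a final section contains all the proofs.

## 2 Background on tail superset importance coefficients

### 2.1 The superset seminorms

Let $\mathbf U=(U_1,\dots,U_d)$ have independent components with a common law μ on $[0,1]$, called the *reference law*. Write $\mathbb E_t$ for integration with respect to $U_t$. The Hoeffding–Sobol decomposition of a square integrable function f is the orthogonal sum $f=\sum_I f_I$ over $I\subseteq\{1,\dots,d\}$, where
$$f_I=\prod_{t\in I}(\mathrm{Id}-\mathbb E_t)\prod_{t\notin I}\mathbb E_t\,f .$$
For non-empty I, set
$$f_I^{\rm super}=\sum_{I'\supseteq I}f_{I'}=\prod_{t\in I}(\mathrm{Id}-\mathbb E_t)f,\qquad \langle f,g\rangle_I=\mathbb E\big[f_I^{\rm super}g_I^{\rm super}\big],$$
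and let $\|\cdot\|_I$ be the associated seminorm. The superset importance of Hooker (2004) and Liu and Owen (2006) is $D_I^{\rm super}(f)=\|f\|_I^2$. It is at least $D_I(f)=\mathbb E[f_I^2]$. Our main tools are the seminorms
$$T_k(f)=\sum_{|I|=k}\sqrt{D_I^{\rm super}(f)},\qquad k\ge1 .$$

### 2.2 The stable tail dependence function

For $\mathbf w\in[0,1]^d$, let $g_{\mathbf w}(\mathbf u)=\max_t w_tu_t$. We call such a function a *shock*. Let $\mathbb S=\{\mathbf w\in[0,1]^d:\max_t w_t=1\}$, and let $\mathcal C$ be the convex cone of functions
$$f=\int_{\mathbb S}g_{\mathbf w}\,H(d\mathbf w),\tag{1}$$
where H is a finite positive measure. By the classical spectral representation, the stable tail dependence functions (s.t.d.f.) are exactly the $\ell\in\mathcal C$ such that $\ell(\mathbf e_t)=1$ for each vector $\mathbf e_t$ of the canonical basis. See de Haan and Ferreira (2006; Chapter 6) or Ressel (2013).

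For $f\in\mathcal C$, the extremal coefficients are $\theta_I(f)=f(\sum_{t\in I}\mathbf e_t)$. The full one is $\theta(f)=f(1,\dots,1)=H(\mathbb S)$.

For fixed $\mathbf w\in[0,1]^d$, put $q_t(s)=\mathbb P(w_tU_t>s)$. On the unit cube,
$$g_{\mathbf w}(\mathbf u)=1-\int_0^1\prod_{t=1}^d\mathbf 1\{w_tu_t\le s\}\,ds.\tag{2}$$
The superset part of a product is obtained by centering the factors indexed by I, as in Mercadier and Roustant (2019; Lemma 2). Two nested events of probabilities $q$ and $q'$ have covariance $(q\wedge q')(1-q\vee q')$. Hence, with $q_t'$ associated with $\mathbf w'$,
$$\langle g_{\mathbf w},g_{\mathbf w'}\rangle_I=\int_0^1\!\!\int_0^1\prod_{t\in I}\big(q_t(s)\wedge q'_t(s')\big)\prod_{t=1}^d\big(1-q_t(s)\vee q_t'(s')\big)\,ds\,ds'.\tag{3}$$
Spectral formulas of this kind are due to Mercadier and Ressel (2021). In particular, $\langle f,g\rangle_I\ge0$ for all $f,g\in\mathcal C$.

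### 2.3 The reference law

Let $q(y)=\mu((1-y,1])$. The following assumption is in force throughout.

$(H_\beta)$ **The endpoint condition.** The law μ does not depend on d, is continuous with support $[0,1]$, and satisfies $q(y)\sim\kappa y^\beta$ as $y\downarrow0$, for some $\kappa,\beta>0$.

We call $\nu=2/\beta$ the *critical order*.

We fix an integer $r\ge1$ and take $d>r$. The letters c and C denote positive constants that depend only on μ and r and may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$. Under $(H_\beta)$ we have $q(y)\asymp y^\beta$ on $[0,1]$, so that
$$q_t(s)=q(y_t(s))\asymp y_t(s)^\beta,\qquad\text{where } y_t(s)=(1-s/w_t)_+ ,\tag{4}$$
with $y_t=0$ if $w_t=0$.

## 3 From the dependograph to the extremal coefficient

### 3.1 Reading θ on the graph

**Theorem 1** *Assume $(H_\beta)$ with $\nu\in\{1,\dots,r\}$, and let $T=T_1+\dots+T_\nu$. Every d-variate s.t.d.f. satisfies*
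$$c\,T(\ell)\le\theta(\ell)\le C(\log d)^{\nu-1/2}\,T(\ell).\tag{5}$$
*The same holds with $D_I$ in place of $D_I^{\rm super}$ in the definition of T.*

For the uniform law, $\nu=2$, and $T(\ell)$ is the sum of the square roots of the vertex and edge weights of the dependograph.

An example explains the square roots. Split the components into asymptotically independent groups, each completely dependent, so that θ is the number of groups. By (3), under the uniform law, the weights inside a group of size m are
$$D^{\rm super}_{\{i\}}=\frac{2}{(m+1)(m+2)(m+3)},\qquad D^{\rm super}_{\{i,j\}}=\frac{4}{(m+1)(m+2)(m+3)(m+4)}.$$
Each group therefore contributes an amount of order one to T, whatever its size. In general models, shocks of many sizes overlap, and a single shock may involve many scales. The logarithm in (5) accounts for these two effects.

### 3.2 The ambiguity factor

The next quantity is the loss that every procedure based on low-order coefficients must suffer.

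**Definition 1 (Ambiguity factor)** Let $\mathcal K\subseteq\{1,\dots,r\}$. Two d-variate s.t.d.f. are *$(r,\mathcal K)$-equivalent* if they have the same $\theta_I$ for all $|I|\le r$ and the same $D_I^{\rm super}$ for all $|I|\in\mathcal K$. The *ambiguity factor* $\rho_d(r,\mathcal K)$ is the supremum of $\theta(\ell)/\theta(\ell')$ over all such pairs. We write $\rho_d(r)$ when $\mathcal K=\{1,\dots,r\}$.

**Theorem 2** *Assume $(H_\beta)$, fix $r\ge1$, and let $\gamma=\nu-\lfloor\nu\rfloor$. Then $\rho_d(r)\asymp R_d$, where*
$$R_d=\begin{cases}(\log d)^{\nu-1/2}&\text{if }\nu\in\{1,\dots,r\},\\ d^{(1-\nu)/2}&\text{if }\nu<1,\\ d^{\gamma(1-\gamma)/2}&\text{if }1<\nu<r\text{ and }\gamma\ne0,\\ d^{(\nu-r)/(\nu-r+2)}&\text{if }\nu>r.\end{cases}$$
*The lower bound is attained by two symmetric s.t.d.f. with $\theta(\ell_0)\le C$ and $\theta(\ell_1)\ge cR_d$.*

The proof of the upper bound uses only the r numbers $T_1(\ell),\dots,T_r(\ell)$, and only up to constant factors. In the lower bound, all superset and extremal coefficients of order at most r agree exactly.

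### 3.3 Under the standard uniform distribution

**Corollary 1** *Let μ be uniform and fix $r\ge2$. Then*
$$\rho_d(r,\mathcal K)\asymp\begin{cases}d&\text{if }1\notin\mathcal K,\\ d^{1/3}&\text{if }\mathcal K=\{1\},\\ (\log d)^{3/2}&\text{if }\mathcal K\supseteq\{1,2\}.\end{cases}$$

The first case covers the graph of bivariate tail dependence coefficients, with or without the edges of the dependograph. Edges cannot detect an additive part of ℓ, which is why vertex weights are needed. Once these are given, the edges reduce the factor from $d^{1/3}$ to $(\log d)^{3/2}$. Triples, or subsets of any larger fixed size, do not improve the order further.

### 3.4 On the choice of the reference law

For the dependograph with weighted vertices ($r=2$), Theorem 2 reads as follows.

| Index | Examples of reference laws | Order of $\rho_d(2)$ |
|---|---|---|
| $\beta<1$ | Beta$(a,\beta)$ | $d^{1-\beta}$ |
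| $\beta=1$ | uniform, truncated normal | $(\log d)^{3/2}$ |
| $1<\beta<2$ | Beta$(a,\beta)$ | $d^{(\beta-1)(2-\beta)/\beta^2}$ |
| $\beta=2$ | triangular with mode below 1 | $(\log d)^{1/2}$ |
| $\beta>2$ | Beta$(a,\beta)$ | $d^{1/2-1/\beta}$ |

These are the four families that Mercadier and Roustant (2019; Figure 1) compared in dimension two. Among the laws satisfying $(H_\beta)$, and for every fixed r, the smallest possible order is $(\log d)^{1/2}$. It is attained exactly when $\beta=2$.

## 4 Models that low-order coefficients cannot separate

### 4.1 Hiding a component

The lower bounds rest on the following principle. If the low-order coefficients of a symmetric function are small enough, a fixed multiple of it can be inserted in a model and its effect on these coefficients cancelled exactly.

**Proposition 1** *Assume $(H_\beta)$ and let $\mathcal K\subseteq\{1,\dots,r\}$. There is $d_0=d_0(\mu,r)$ such that the following holds for $d\ge d_0$. If $h\in\mathcal C$ is symmetric and*
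$$h(\mathbf e_1)\le1,\qquad T_k(h)\le d^{(k-\nu)_+/2}\quad\text{for all }k\in\mathcal K,\tag{6}$$
*then there exist two symmetric, $(r,\mathcal K)$-equivalent s.t.d.f. with $\theta(\ell_0)\le C$ and $\theta(\ell_1)\ge c\,\theta(h)$.*

It remains to make $\theta(h)$ large under (6). In the polynomial cases of Theorem 2, shocks of a single size suffice. We take for h a multiple of
$$M_m(\mathbf u)=\binom dm^{-1}\sum_{|A|=m}\max_{t\in A}u_t ,$$
which satisfies $\theta(M_m)=1$ and $M_m(\mathbf e_1)=m/d$.

### 4.2 A shock with many scales

The logarithmic cases need a finer construction. From now on, put $m_j=2^{j\beta}$, so that $2^{-j}=m_j^{-\nu/2}$.

Let $L=\lfloor(\log_2d)/(4\beta)\rfloor$ and let $\Lambda\ge1$ be a constant. For $L<j\le2L$, set $\pi_j=1/(2L+1-j)$ and choose disjoint blocks of coordinates, block j having size $\lceil\Lambda\pi_jm_j\rceil$. This is possible for large d, since the total size is at most $C\Lambda\sqrt d$. Define
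$$w_t=\tfrac12+2^{-j}\ \text{ on block } j,\qquad w_t=0\ \text{ outside the blocks}.$$
Let $\bar g$ be the average of $g_{\mathbf w}$ over all permutations of the coordinates.

**Proposition 2** *Assume $(H_\beta)$ with $\nu\in\{1,\dots,r\}$. For a suitable $\Lambda=\Lambda(\mu)$ and all large d, we have $\theta(\bar g)\ge1/2$, $\bar g(\mathbf e_1)\le Cd^{-1/2}$, and*
$$T_\nu(\bar g)\le C(\log d)^{1/2-\nu},\qquad T_k(\bar g)\le Cd^{(k-\nu)_+/2-1/8}\quad(k\le r,\ k\ne\nu).$$

The harmonic weights $\pi_j$ make each of the L scales contribute at most $CL^{-\nu}$ to $T_\nu$. After symmetrization these contributions are almost orthogonal, which gives $L^{1/2-\nu}$.

## Concluding remarks and perspectives

With weighted vertices and a uniform reference law, the tail dependograph has an approximate probabilistic meaning. It determines the limiting rate at which at least one component is extreme, within a factor of order $(\log d)^{3/2}$. No bounded-order collection of extremal coefficients has this property, and no bounded-order extension of the dependograph improves the exponent. Theorem 2 also gives a criterion for choosing the reference law.

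These results concern population coefficients and orders of growth in d. We have not optimized the constants, and we do not propose T as an estimator of θ, which can be estimated directly from data. The lower bounds concern the unscaled coefficients: our two models need not have the same global variance.

Two questions remain. The first is whether a reference law outside $(H_\beta)$, possibly depending on d, can beat $(\log d)^{1/2}$. The second is how fast r must grow with d for the ambiguity factor to stay bounded.

## Proofs

For fixed $\mathbf w\in[0,1]^d$, write
$$G(s)=\prod_{t=1}^d(1-q_t(s)),\qquad Q_\alpha(s)=\sum_{t=1}^dq_t(s)^\alpha .$$
Note that $1-Q_1\le G\le e^{-Q_1}$. The squared $\|\cdot\|_I$ seminorm of the product in (2) is $G(s)\prod_{t\in I}q_t(s)$. Minkowski's inequality therefore gives
$$T_k(g_{\mathbf w})\le\int_0^1\sqrt{G(s)}\,Q_{1/2}(s)^k\,ds.\tag{7}$$
We begin with two lemmas, which bound the seminorms $T_k$ from above and from below.

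**Lemma 1** *For $1\le k\le r$, $f\in\mathcal C$ and $1\le m\le d$,*
$$T_k(f)\le Cd^{(k-\nu)_+/2}\,\theta(f),\qquad T_k(M_m)\le Cm^{(k-\nu)/2}.$$

*Proof of Lemma 1.* By (1) and Minkowski's inequality, it suffices to prove the first bound for $f=g_{\mathbf w}$ with $\mathbf w\in\mathbb S$. Consider the following functions of s:
$$\varphi=\sum_ty_t^\beta,\qquad S=\sum_ty_t^{\beta/2},\qquad\psi=\sum_{t:\,y_t>0}y_t^{\beta-1}.$$
By (4) and (7),
$$T_k(g_{\mathbf w})\le C\int_0^1e^{-c\varphi}S^k\,ds.\tag{8}$$
The function φ is absolutely continuous, and $-\varphi'\ge\beta\psi$ almost everywhere because $w_t\le1$. Hence, for each fixed $a\ge0$,
$$\int_0^1e^{-c\varphi}\varphi^a\psi\,ds\le\frac1\beta\int_0^\infty e^{-cx}x^a\,dx<\infty.\tag{9}$$
Also $S\le\sqrt{d\varphi}$ by the Cauchy–Schwarz inequality.

Suppose that $\nu\ge1$. Since $y^{\beta/2}=(y^{\beta-1})^{1/\nu}(y^\beta)^{1-1/\nu}$, Hölder's inequality gives $S^\nu\le\psi\varphi^{\nu-1}$. Use $S^k\le1+S^\nu$ if $k\le\nu$, and $S^k\le(d\varphi)^{(k-\nu)/2}S^\nu$ if $k>\nu$. In both cases (8) and (9) yield the claim.

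Suppose that $\nu<1$, that is $\beta>2$, and let $\varepsilon=d^{-1/\beta}$. Then
$$S\le\varepsilon^{1-\beta/2}\psi+\varepsilon^{\beta/2}\,\#\{t:0<y_t<\varepsilon\}.$$
The cardinality has integral at most $d\varepsilon$ over $[0,1]$, and $\varepsilon^{1-\beta/2}=d\varepsilon^{1+\beta/2}=d^{(1-\nu)/2}$. Bound the remaining factor $S^{k-1}$ by $(d\varphi)^{(k-1)/2}$. The claim follows from (8), (9) and the boundedness of $e^{-cx}x^{(k-1)/2}$.

Finally, if $\mathbf w$ is the indicator of a set of size m, the integral in (8) equals
$$\int_0^1e^{-cmy^\beta}m^ky^{k\beta/2}\,dy\le Cm^{(k-\nu)/2}.$$
Averaging over these sets gives the bound for $M_m$. ∎

**Lemma 2** *There is an integer $J\ge1$ with $m_J\le Cd$ such that the following holds. For each s.t.d.f. ℓ, there are numbers $a_1,\dots,a_J\ge0$ satisfying*
$$\sum_ja_j\ge c,\qquad\sum_ja_jm_j\le\frac{2d}{\theta(\ell)},\tag{10}$$
*and, for $1\le k\le r$,*
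$$\Big(\sum_ja_j^{2k}m_j^{k-\nu}\Big)^{1/2}\le\frac C{\theta(\ell)}\sum_{1\le|I|\le k}\sqrt{D_I(\ell)}.\tag{11}$$

*Proof of Lemma 2.* **Step 1: the scales of a shock.** Fix a small constant $\delta\in(0,2^{-\beta}]$. For $\mathbf w\in\mathbb S$, let $s_0$ be the unique solution of $\sum_t(w_t-s_0)_+^\beta=\delta$. It depends continuously on $\mathbf w$, and $s_0\ge1/2$ because some $w_t$ equals 1. For $s\ge s_0$,
$$(w_t-s)_+\le y_t(s)\le2(w_t-s)_+,$$
so that $Q_1(s)\le C\delta$. We choose δ small enough that $G(s)\ge1/2$ for all $s\ge s_0$.

For $j\ge1$, define
$$A_j(\mathbf w)=\{t:2^{1-j}<w_t-s_0\le2^{2-j}\},\qquad n_j(\mathbf w)=|A_j(\mathbf w)|.$$
Let J be the least integer such that $d\,2^{(1-J)\beta}\le\delta/2$. Then $m_J\le Cd$. The coordinates outside $A_1,\dots,A_J$ contribute at most $\delta/2$ to the equation defining $s_0$. Therefore
$$\sum_{j\le J}\frac{n_j}{m_j}\ge\frac{\delta}{2\cdot4^{\beta}}.$$
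Moreover $\sum_jn_j\le2\sum_tw_t$, because $w_t>1/2$ on each $A_j$.

Let H represent ℓ in (1), write $\theta=\theta(\ell)=H(\mathbb S)$, and set
$$a_j=\frac1{\theta m_j}\int n_j\,dH.$$
Since $\int\sum_tw_t\,dH=d$, both inequalities in (10) follow.

**Step 2: almost orthogonal test functions.** Let
$$\xi_j(u)=\frac{q(2^{-j})-\mathbf 1\{u>1-2^{-j}\}}{\sqrt{q(2^{-j})}},\qquad\xi_{j,I}=\prod_{t\in I}\xi_j(U_t).$$
Each $\xi_j$ is centered. For $j\le j'$,
$$0\le\mathbb E[\xi_j(U_1)\xi_{j'}(U_1)]\le\sqrt{q(2^{-j'})/q(2^{-j})}\le1\wedge C2^{-\beta(j'-j)/2}.$$
For non-empty I, the Gram matrix of $(\xi_{j,I})_j$ thus has row sums at most C, and so operator norm at most C. Since $\mathbb E[\ell\,\xi_{j,I}]=\mathbb E[\ell_I\,\xi_{j,I}]$, it follows that
$$\sum_j\big(\mathbb E[\ell\,\xi_{j,I}]\big)^2\le CD_I(\ell).$$
Put $b_j=-\sum_{1\le|I|\le k}\mathbb E[\ell\,\xi_{j,I}]$. The triangle inequality gives
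$$\Big(\sum_jb_j^2\Big)^{1/2}\le C\sum_{1\le|I|\le k}\sqrt{D_I(\ell)}.\tag{12}$$

**Step 3: a lower bound for $b_j$.** By (2),
$$-\mathbb E[g_{\mathbf w}\xi_{j,I}]=\int_0^1\prod_{t\in I}\mathbb E\big[\xi_j(U_t)\mathbf 1\{w_tU_t\le s\}\big]\prod_{t\notin I}(1-q_t(s))\,ds.$$
Each expectation on the right is the covariance of two non-increasing functions of $U_t$, hence non-negative. It equals $\sqrt{q(2^{-j})}\,(1-q_t(s))$ when $y_t(s)\ge2^{-j}$. This is the case if $t\in A_j(\mathbf w)$ and $s\in[s_0,s_0+2^{-j}]$. For $I\subseteq A_j(\mathbf w)$ with $1\le|I|\le k$, we obtain
$$-\mathbb E[g_{\mathbf w}\xi_{j,I}]\ge\tfrac12\,2^{-j}q(2^{-j})^{k/2}\ge c\,m_j^{-(k+\nu)/2}.$$
There are at least $(n_j/k)^k$ such sets I, because each is the range of at most $k^k$ of the $n_j^k$ sequences of length k in $A_j$. Integrating with respect to H and applying Jensen's inequality to $H/\theta$,
$$b_j\ge c\,m_j^{-(k+\nu)/2}\int n_j^k\,dH\ge c\,\theta\,a_j^k\,m_j^{(k-\nu)/2}.$$
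Together with (12), this proves (11). ∎

*Proof of Theorem 1.* The left inequality follows from Lemma 1. For the right one, apply Hölder's inequality and Lemma 2 with $k=\nu$:
$$c\le\Big(\sum_ja_j\Big)^\nu\le J^{\nu-1/2}\Big(\sum_ja_j^{2\nu}\Big)^{1/2}\le\frac{CJ^{\nu-1/2}}{\theta(\ell)}\sum_{1\le|I|\le\nu}\sqrt{D_I(\ell)}.$$
Since $J\le C\log d$ and $D_I\le D_I^{\rm super}$, both versions of (5) follow. ∎

*Proof of Theorem 2.* In the three polynomial cases, define a size $m_*\in[1,d]$ as follows.

- If $\nu<1$, let $m_*=1$.
- If $1<\nu<r$ and $\gamma\neq0$, let $m_*=d^{1-\gamma}$. Then $R_d=m_*^{\gamma/2}=(d/m_*)^{(1-\gamma)/2}$.
- If $\nu>r$, let $m_*=d^{2/(\nu-r+2)}$. Then $R_d=m_*^{(\nu-r)/2}=d/m_*$.

**Upper bound.** Let ℓ and $\ell'$ be equivalent, and let $R=\theta(\ell)/\theta(\ell')$. If $\nu\in\{1,\dots,r\}$, Theorem 1 gives $R\le CR_d$.

Otherwise, apply Lemma 2 to ℓ and Lemma 1 to $\ell'$. Since $T_k(\ell)=T_k(\ell')$ for $k\le r$, and $\theta(\ell)\ge R$,
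$$a_j^k\,m_j^{(k-\nu)/2}\le\frac{Cd^{(k-\nu)_+/2}}R\quad(1\le k\le r),\qquad\sum_ja_jm_j\le\frac{2d}R.\tag{13}$$
We combine these bounds with $\sum_ja_j\ge c$, summing geometric series in j.

If $\nu<1$, the choice $k=1$ gives $c\le CR_d/R$.

If $1<\nu<r$ and $\gamma\ne0$, let $k=\lfloor\nu\rfloor$. Use (13) at order k for $m_j\le m_*$, and at order $k+1$ for $m_j>m_*$. This gives
$$c\le C\sum_{m_j\le m_*}\Big(\frac{m_j^{\gamma/2}}R\Big)^{1/k}+C\sum_{m_j>m_*}\Big(\frac{(d/m_j)^{(1-\gamma)/2}}R\Big)^{1/(k+1)}\le C\Big(\frac{R_d}R\Big)^{1/k}+C\Big(\frac{R_d}R\Big)^{1/(k+1)}.$$

If $\nu>r$, use order r for $m_j\le m_*$, and the last inequality of (13) for $m_j>m_*$. This gives
$$c\le C(R_d/R)^{1/r}+2R_d/R.$$
In all cases, $R\le CR_d$.

**Lower bound.** For bounded d it suffices to take $\ell_0=\ell_1=M_d$. For large d we use Propositions 1 and 2, whose proofs below do not rely on the present theorem. We need a symmetric $h\in\mathcal C$ that satisfies (6) for all $k\le r$ and has $\theta(h)\ge cR_d$.

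If $\nu\in\{1,\dots,r\}$, Proposition 2 shows that $h=cR_d\,\bar g$ is suitable for a small constant c.

In the other cases, the above expressions for $R_d$ give
$$R_d\,m_*\le d,\qquad R_d\,m_*^{(k-\nu)/2}\le d^{(k-\nu)_+/2}\quad(1\le k\le r).$$
In the second case, this uses $\nu-k\ge\gamma$ for $k<\nu$ and $k-\nu\ge1-\gamma$ for $k>\nu$. By Lemma 1, the function $h=cR_d\,M_{\lceil m_*\rceil}$ is suitable for a small constant c. ∎

*Proof of Corollary 1.* Here $\nu=2$. If $1\notin\mathcal K$, apply Proposition 1 to $h(\mathbf u)=u_1+\dots+u_d$. This function has $\theta(h)=d$, and $T_k(h)=0$ for $k\ge2$. The matching upper bound follows from $1\le\theta\le d$.

Next, $\rho_d(r,\{1\})\le\rho_d(1)\le Cd^{1/3}$ by Theorem 2. For the reverse inequality, apply Proposition 1 to $h=cd^{1/3}M_m$ with $m=\lceil d^{2/3}\rceil$. By Lemma 1, it satisfies (6) for $\mathcal K=\{1\}$.

If $\mathcal K\supseteq\{1,2\}$, then $\rho_d(r)\le\rho_d(r,\mathcal K)\le\rho_d(2)$, and Theorem 2 applies to both ends. ∎

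*Proof of Proposition 1.* For symmetric functions, $\theta_I$, $\langle\cdot,\cdot\rangle_I$ and $\|\cdot\|_I$ depend only on $k=|I|$, and we index them by k. Thus $T_k=\binom dk\|\cdot\|_k$. Split $\mathcal K$ into
$$\mathcal K^-=\{k\in\mathcal K:k<\nu\},\qquad\mathcal K^+=\{k\in\mathcal K:k\ge\nu\}.$$
The orders in $\mathcal K^-$ will be equalized directly. A fixed point argument will equalize the remaining quantities, which we collect in
$$\Psi(f)=\Big(\big(\theta_k(f)\big)_{1\le k\le r},\ \big(d^{k+\nu}\|f\|_k^2\big)_{k\in\mathcal K^+}\Big)\in\mathbb R^N,\qquad N=r+|\mathcal K^+|.$$

**Step 1: a basis of perturbations.** For $p\in(0,1)$, let $B_p\in\mathcal C$ be the mean of $g_{\mathbf w}$ when the $w_t$ are independent Bernoulli variables of parameter p. Then $\theta(B_p)\le1$ and $\theta_k(B_p)=1-(1-p)^k$. By (2),
$$B_p(\mathbf u)=1-\int_0^1\prod_t\big(1-p\,\mathbf 1\{u_t>1-y\}\big)\,dy.$$
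Consequently, $\langle B_p,B_{1/2}\rangle_k$ equals
$$\Big(\frac p2\Big)^k\int_0^1\!\!\int_0^1\big[q(y\wedge y')-q(y)q(y')\big]^k\Big[1-pq(y)-\frac{q(y')}2+\frac p2q(y\wedge y')\Big]^{d-k}dy\,dy'.$$
Substitute $(y,y')=(\kappa d)^{-1/\beta}(z,z')$. The first bracket is at most $Cz^\beta/d$. For $d\ge2r$, the last factor is at most $\exp(-c(pz^\beta+z'^\beta))$. By $(H_\beta)$ and dominated convergence,
$$d^{k+\nu}\langle B_p,B_{1/2}\rangle_k\longrightarrow2^{-k}\kappa^{-\nu}\,\Gamma_k(p)\qquad(d\to\infty),\tag{14}$$
where
$$\Gamma_k(p)=p^k\int_0^\infty\!\!\int_0^\infty(z\wedge z')^{k\beta}\exp\Big(-pz^\beta+\frac p2(z\wedge z')^\beta-\frac{z'^\beta}2\Big)\,dz\,dz'.$$

This formula defines a holomorphic function on $\operatorname{Re}p>0$. For real $p>0$,
$$0\le\Gamma_k(p)\le Cp^k\int_0^\infty z^{k\beta}e^{-pz^\beta/2}\,dz\le Cp^{-1/\beta},$$
so $\Gamma_k$ vanishes at infinity. As $p\downarrow0$, rescaling z by $p^{-1/\beta}$ and using dominated convergence gives
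$$p^{1/\beta-k}\,\Gamma_k(p)\longrightarrow\int_0^\infty e^{-z^\beta}dz\int_0^\infty z'^{k\beta}e^{-z'^\beta/2}\,dz'>0.\tag{15}$$

We claim that the N functions $1-(1-p)^k$, for $k\le r$, and $\Gamma_k(p)$, for $k\in\mathcal K^+$, are linearly independent on $(0,1)$. A linear relation between them extends to $(0,\infty)$ by analyticity. Its polynomial part then tends to zero at infinity, so it is identically zero. The polynomials have distinct degrees, so their coefficients vanish. The remaining coefficients vanish because, by (15), the $\Gamma_k$ have distinct orders at zero.

It follows that the vectors
$$\mathbf v(p)=\Big(\big(1-(1-p)^k\big)_{k\le r},\ \big(2^{1-k}\kappa^{-\nu}\Gamma_k(p)\big)_{k\in\mathcal K^+}\Big),\qquad 0<p<1,$$
span $\mathbb R^N$. Fix $p_1,\dots,p_N$ such that the matrix V with columns $\mathbf v(p_n)$ is invertible. These choices do not depend on d or h.

For $0<\eta\le1$ and $\mathbf x\in\mathbb R^N$ with $|\mathbf x|\le\eta$, define two symmetric elements of $\mathcal C$ by
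$$f_0=B_{1/2}+\sum_n(-x_n)_+B_{p_n},\qquad f_1=B_{1/2}+\sum_n(x_n)_+B_{p_n}+\eta^2h.$$
For $k\in\mathcal K^+$, Lemma 1 and (6) show that the seminorm $d^{(k+\nu)/2}\|\cdot\|_k$ is at most C on h and on each $B_p$. Also $\theta_k(h)\le k\,h(\mathbf e_1)\le r$ for $k\le r$. Expanding the squares and using (14), we get
$$|\Psi(f_1)-\Psi(f_0)-V\mathbf x|\le C\eta^2+\varepsilon_d,\tag{16}$$
where $\varepsilon_d\to0$ does not depend on $\mathbf x$, η or h.

**Step 2: the orders below ν.** We treat the elements k of $\mathcal K^-$ in decreasing order. The function $M_k$ is a sum of functions of k variables, so its superset parts of order larger than k vanish. Moreover,
$$T_k(M_k)=\|\max(u_1,\dots,u_k)\|_{\{1,\dots,k\}}$$
does not depend on d, and it is positive by (3).

At order k, let $\tau=\|f_0\|_k\vee\|f_1\|_k$ for the current pair of functions. For $i=0,1$, replace $f_i$ by $f_i+\lambda_iM_k$, where $\lambda_i\ge0$ solves $\|f_i+\lambda_iM_k\|_k=\tau$. Since $\langle f_i,M_k\rangle_k\ge0$, this quadratic equation has exactly one non-negative root. The root is continuous in $\mathbf x$, by the quadratic formula, and it satisfies
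$$\lambda_i\,T_k(M_k)\le\binom dk\tau=T_k(f_0)\vee T_k(f_1).$$
This operation equalizes order k and leaves the superset coefficients of all higher orders unchanged.

Initially, $T_k(f_i)\le C$ for all $k\in\mathcal K^-$, by Lemma 1 and (6). By the last display and Lemma 1, each operation preserves these bounds, with a larger constant. There are at most r operations, so all the $\lambda_i$ are at most C.

Call the resulting functions $\tilde f_0$ and $\tilde f_1$. They have the same superset coefficients at all orders in $\mathcal K^-$, and
$$\theta(\tilde f_0)\le C,\qquad\theta(\tilde f_1)\ge\eta^2\theta(h).\tag{17}$$
Since $\theta_{k'}(M_k)\le r^2/d$ for $k,k'\le r$, the operations change Ψ by at most $C/d$. Thus (16) also holds for $\tilde f_0$ and $\tilde f_1$, with another sequence $\varepsilon_d\to0$.

**Step 3: exact matching.** Consider the continuous map
$$\mathbf x\longmapsto\mathbf x-V^{-1}\big(\Psi(\tilde f_1)-\Psi(\tilde f_0)\big)$$
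on the ball $|\mathbf x|\le\eta$. Its values have norm at most $\|V^{-1}\|(C\eta^2+\varepsilon_d)$. Fix η small enough, and then $d_0$ large enough, that this bound is at most η for $d\ge d_0$. By Brouwer's theorem the map has a fixed point, at which $\Psi(\tilde f_0)=\Psi(\tilde f_1)$.

In particular, $\tilde f_0$ and $\tilde f_1$ take one common value at all the $\mathbf e_t$. This value lies between $B_{1/2}(\mathbf e_1)=1/2$ and $\theta(\tilde f_0)\le C$. Dividing by it gives two symmetric, $(r,\mathcal K)$-equivalent s.t.d.f., and (17) gives the stated bounds. ∎

*Proof of Proposition 2.* We have $m_L\asymp d^{1/4}$ and $m_{2L}\le d^{1/2}$. The sequence $\pi_j$ increases from $1/L$ to 1. For large d we have $\pi_jm_j\ge1$, so the size of block j lies between $\Lambda\pi_jm_j$ and $2\Lambda\pi_jm_j$. The first two claims follow from $\theta(\bar g)=\max_tw_t$ and $\bar g(\mathbf e_1)=d^{-1}\sum_tw_t$.

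**Step 1: one scale.** Put $s_j=1/2+2^{-j}$. Let $\Delta_j=[s_{j+1},s_j)$ for $L<j<2L$, and let $\Delta_{2L}=(0,s_{2L})$. All the $q_t(s)$ vanish for $s\ge s_{L+1}$.

Let $s\in\Delta_j$ and set $x=m_j(s_j-s)^\beta$. Note that $x\le1$ unless $j=2L$. Only the blocks $i\le j$ have $q_t(s)>0$. On such a block,
$$w_t-s=(2^{-i}-2^{-j})+(s_j-s),\qquad w_t-s\le y_t(s)\le2(w_t-s).$$
By (4), there is a constant $c_0\in(0,1]$, depending only on μ, such that for t in block i,
$$q_t(s)\le\frac{C(1+x)}{m_i}\quad(i\le j),\qquad q_t(s)\ge\frac{c_0}{m_i}\quad(i<j),\qquad q_t(s)\ge\frac{c_0x}{m_j}\quad(i=j).$$
We choose $\Lambda=2\nu/c_0$.

For $\alpha\in\{1/4,1/2,3/4\}$, the upper bound gives
$$Q_\alpha(s)\le C(1+x)\sum_{L<i\le j}\pi_im_i^{1-\alpha}\le C(1+x)\,\pi_jm_j^{1-\alpha}.$$
The lower bounds give
$$Q_1(s)\ge2\nu\Big(\sum_{L<i<j}\pi_i+\pi_jx\Big).$$
Here $\pi_jx\ge x-1$, because either $x\le1$ or $\pi_j=1$. Furthermore,
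$$\sum_{L<i<j}\pi_i\ge\log\frac{L+1}{2L+2-j}\ge\log\frac{L\pi_j}2.$$
Hence $\sqrt{G(s)}\le C(L\pi_j)^{-\nu}e^{-\nu x}$. Since $s_j-s=m_j^{-\nu/2}x^{1/\beta}$, integration yields, for $k\le r$,
$$\int_{\Delta_j}\sqrt G\,Q_\alpha^k\,ds\le C(L\pi_j)^{-\nu}\,\pi_j^k\,m_j^{k(1-\alpha)-\nu/2}.\tag{18}$$

**Step 2: the orders $k\ne\nu$.** Apply (7) and (18) with $\alpha=1/2$, and use $1/L\le\pi_j\le1$. This gives
$$T_k(\bar g)\le T_k(g_{\mathbf w})\le C\sum_{L<j\le2L}m_j^{(k-\nu)/2}.$$
If $k\le\nu-1$, the sum is at most $Cd^{-1/8}$. If $k\ge\nu+1$, it is at most $Cd^{(k-\nu)/4}\le Cd^{(k-\nu)/2-1/4}$.

**Step 3: the critical order.** Let $|I|=\nu$, and let σ and $\sigma'$ be independent uniform permutations of $\{1,\dots,d\}$. Apply (3) to the two permuted copies of $\mathbf w$. The second product in (3) is at most $\sqrt{G(s)G(s')}$. By symmetry in $(s,s')$,
$$\|\bar g\|_I^2\le2\iint_{s\ge s'}\sqrt{G(s)G(s')}\ \mathbb E\prod_{t\in I}\big(q_{\sigma(t)}(s)\wedge q_{\sigma'(t)}(s')\big)\,ds\,ds'.$$
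We use the inequality $a\wedge b\le a^{1/4}b^{3/4}$, the independence of σ and $\sigma'$, and the bound
$$\mathbb E\prod_{t\in I}q_{\sigma(t)}(s)^\alpha\le\binom d\nu^{-1}Q_\alpha(s)^\nu.$$
If $s\in\Delta_j$, $s'\in\Delta_{j'}$ and $s\ge s'$, then $j\le j'$. Since $T_\nu(\bar g)=\binom d\nu\|\bar g\|_I$, inequality (18) with $k=\nu$ gives
$$T_\nu(\bar g)^2\le2\sum_{j\le j'}\int_{\Delta_j}\sqrt G\,Q_{1/4}^\nu\,ds\int_{\Delta_{j'}}\sqrt G\,Q_{3/4}^\nu\,ds'\le CL^{-2\nu}\sum_{L<j\le j'\le2L}\Big(\frac{m_j}{m_{j'}}\Big)^{\nu/4}\le CL^{1-2\nu}.$$
As $L\asymp\log d$ for large d, the proof is complete. ∎

## References

L. de Haan and A. Ferreira. *Extreme Value Theory: An Introduction*. Springer, New York, 2006.

G. Hooker. Discovering additive structure in black box functions. In *Proceedings of KDD 2004*, pages 575–580. ACM, 2004.

N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 10(4):349–365, 1990.

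R. Liu and A. B. Owen. Estimating mean dimensionality of analysis of variance decompositions. *Journal of the American Statistical Association*, 101(474):712–721, 2006.

C. Mercadier and P. Ressel. Hoeffding–Sobol decomposition of homogeneous co-survival functions: from Choquet representation to extreme value theory application. *Dependence Modeling*, 9:179–198, 2021.

C. Mercadier and O. Roustant. The tail dependograph. *Extremes*, 22:343–372, 2019.

P. Ressel. Homogeneous distributions, and a spectral representation of classical mean values and stable tail dependence functions. *Journal of Multivariate Analysis*, 117:246–256, 2013.

M. Schlather and J. A. Tawn. Inequalities for the extremal coefficients of multivariate extreme value distributions. *Extremes*, 5:87–102, 2002.

R. Yuen, S. Stoev, and D. Cooley. Distributionally robust inference for extreme Value-at-Risk. *Insurance: Mathematics and Economics*, 92:70–89, 2020.
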